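\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Regret Bound for\\ Linear Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the high-probability $\wt O(d^{3/2}\sqrt T)$ regret bound of Abeille and Lazaric for linear Thompson sampling (TS), with their constants and for all the sampling distributions they allow. The part of the regret due to sampling is bounded by a number $g_t$ that is fixed before the sample is drawn. Every optimistic sample multiplies the determinant of the design matrix by at least $1+\mathrm{const}\cdot g_t^2$. The determinant grows only polynomially, so one application of Markov's inequality bounds $\sum_t g_t^2$. The proof uses no convex analysis, no conditional expectation of confidence widths and no Azuma inequality. It also improves the dependence on the probability $p$ of optimism from $1/p$ to $1/\sqrt p$, which is the correct exponent.
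\end{abstract}

\section{Introduction}

In a bandit problem, a learner must collect reward while it finds out which actions are good. Optimistic algorithms do this by acting on the most favorable model that fits the data. Thompson sampling \citep{thompson} acts on a randomly drawn model. In the linear bandit, the analysis of the first approach takes a few lines, because the regret of each step is at most a multiple of the confidence width of the arm played \citep{aps}. For TS this inequality is guaranteed only when the sample happens to be optimistic. The work in a frequentist analysis lies in paying for the other steps, and this paper gives a shorter way to do so.

\medskip\noindent\textbf{Related literature.}
\citet{ag} proved the first $\wt O(d^{3/2}\sqrt T)$ bound. They split the arms into saturated and unsaturated ones, and compare the arm played with the least uncertain unsaturated arm; see also \citet{kveton}. \citet{al} proved the theorem considered here, which covers any sampling distribution with suitable concentration and anti-concentration. Their argument goes through the gradient of the support function of the arm set, and it was generalized by \citet{jls}. The simplest high-probability proof we know is that of \citet[Thm.~2]{lo}, who remove the convex analysis and replace the conditioning on optimism by a conditional Markov inequality.

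These high-probability proofs share three stages. They first lower-bound the conditional probability that a sample is both optimistic and concentrated. They then bound the regret of a step using $1/p$ times the conditional expectation of the width of the arm played. Finally, they return from expected to realized widths by an inequality of Azuma--Hoeffding type. Recent work still relies on this reduction \citep{jas}. \citet{hb} bound squared regrets using the largest lower confidence bound as a baseline, and obtain a $1/\sqrt p$ dependence for the \emph{expected} regret. Other routes either restrict the geometry of the arm set \citep{ajp} or change the algorithm \citep{kls}, so they do not give the theorem.

\medskip\noindent\textbf{Contributions.}
\textbf{1)} We prove Theorem~1 of \citet{al} without those three stages. They are replaced by a pathwise comparison (Lem.~\ref{lem:gap}) and by the fact that one explicit product has mean at most one (Lem.~\ref{lem:product}). The only other inputs are two standard facts about least squares, and we prove both.
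\textbf{2)} The same argument gives $1/\sqrt p$ in place of $1/p$ with high probability, and it needs no lower bound on the horizon.
\textbf{3)} It carries over to the extensions treated by \citet{al} and to changing arm sets.

Several ingredients are borrowed. Testing optimism only in the direction of the optimal arm is due to \citet{ag} and is also used by \citet{lo}. Our $g_t$ is the distance from the optimal value to a baseline like that of \citet{hb}, here centered at the true parameter. It plays the role of the least uncertain unsaturated arm of \citet{ag}. Lemma~\ref{lem:product} is a form of the classical Chernoff argument for adapted nonnegative variables \citep{freedman}. The step we have not seen elsewhere is to write that argument with the factors by which the determinant grows, so that the determinant bounds the product directly.

\section{Preliminaries}

\textbf{The setting.}
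We use the model of \citet{al}. At each step $t=1,\dots,T$ the learner picks an arm $x_t\in\X\subset\R^d$ and observes $r_{t+1}=x_t^\top\theta^\star+\xi_{t+1}$, where $\theta^\star$ is fixed and unknown. Let $x^\star$ maximize $x^\top\theta^\star$ over $\X$. The gap of an arm and the regret are
\[
\Delta(x)=(x^\star-x)^\top\theta^\star\ge 0,\qquad R(T)=\sum_{t=1}^T\Delta(x_t).
\]
Let $\F_t^x$ be the $\sigma$-algebra generated by any prior information and by $x_1,r_2,\dots,r_t,x_t$.

\medskip\noindent\textbf{Notations.}
We write $\|x\|$ for the Euclidean norm, $\|x\|_A=(x^\top Ax)^{1/2}$ for positive definite $A$, and $\I_B$ for the indicator of an event $B$.

\begin{assumption}[Arm set]\label{asm:arms}
$\X$ is a nonempty compact subset of the Euclidean unit ball.
\end{assumption}

\begin{assumption}[Bandit parameter]\label{asm:param}
$\|\theta^\star\|\le S$ for a known $S>0$.
\end{assumption}

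\begin{assumption}[Noise]\label{asm:noise}
For some $R\ge0$, $\E[e^{s\xi_{t+1}}\mid\F_t^x]\le e^{s^2R^2/2}$ for all $t\ge 1$ and $s\in\R$.
\end{assumption}

\noindent\textbf{Technical tools.}
Fix a regularization parameter $\lambda\ge1$. This condition is also in force in \citet{al}, whose theorem depends on it through their Prop.~2. The design matrix, the regularized least-squares estimate and the width of the arm played are
\[
V_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad
\wh\theta_t=V_t^{-1}\sum_{s<t}x_sr_{s+1},\qquad
w_t=\|x_t\|_{V_t^{-1}}.
\]
For $t\le T+1$ the eigenvalues of $V_t$ lie in $[\lambda,\lambda+T]$. In particular $\|x\|_{V_t^{-1}}\le\lambda^{-1/2}$ for every arm $x$. The next two facts hold for any algorithm and go back to \citet[Thm.~2 and Lem.~11]{aps}. The usual proof of the first is recalled in App.~\ref{app:rls}.

\begin{proposition}\label{prop:rls}
For each $t\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
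\[
\|\wh\theta_t-\theta^\star\|_{V_t}\le\beta_t(\alpha):=R\sqrt{2\log\frac{(1+t/\lambda)^{d/2}}{\alpha}}+\sqrt\lambda\,S .
\]
\end{proposition}

We will use twice the elementary inequality
\begin{equation}\label{eq:elem}
\frac1{1+z}\le1-\frac z2\le e^{-z/2}\qquad(0\le z\le1).
\end{equation}

\begin{proposition}\label{prop:det}
Let $L=d\log(1+T/\lambda)$. For every sequence of arms,
\[
\prod_{t=1}^T(1+\lambda w_t^2)\le e^{\lambda L}
\qquad\text{and}\qquad
\sum_{t=1}^Tw_t^2\le2L .
\]
\end{proposition}

\begin{proof}
Since $\det V_{t+1}=(1+w_t^2)\det V_t$, we have $\prod_t(1+w_t^2)=\lambda^{-d}\det V_{T+1}\le e^L$. Bernoulli's inequality $1+\lambda w_t^2\le(1+w_t^2)^\lambda$ gives the first claim. The second follows because $e^{\lambda w_t^2/2}\le1+\lambda w_t^2$ by \eqref{eq:elem}.
\end{proof}

\section{Linear Thompson Sampling}

Fix $\delta\in(0,1)$ and let $\delta'=\delta/(4T)$. At step $t$, TS draws $\eta_t$ from a distribution $\D$, independently of the past, and plays
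\[
x_t\in\arg\max_{x\in\X}x^\top\wt\theta_t,
\qquad\text{where}\qquad
\wt\theta_t=\wh\theta_t+\beta_t(\delta')V_t^{-1/2}\eta_t .
\]
Ties are broken by any measurable rule. The conditions on $\D$ are those of \citet[Def.~1]{al}, except that we do not require a density.

\begin{definition}\label{def:adm}
A distribution $\D$ on $\R^d$ is \emph{admissible}, with constants $p,c,c'>0$, if $\eta\sim\D$ satisfies:
\begin{enumerate}
\item (anti-concentration) $\Prob(u^\top\eta\ge1)\ge p$ for every unit vector $u$;
\item (concentration) $\Prob(\|\eta\|\le\rho(\alpha))\ge1-\alpha$ for every $\alpha\in(0,1)$, where $\rho(\alpha)=\sqrt{cd\log(c'd/\alpha)}$.
\end{enumerate}
\end{definition}

Since $\rho$ must be defined on all of $(0,1)$, we have $c'd\ge1$. We set
\[
\gamma_t(\delta')=\beta_t(\delta')\rho(\delta'),\qquad
\kappa=\beta_T(\delta')+\gamma_T(\delta').
\]

\section{Sketch of the proof}

This section is informal, and we take $\lambda=1$. With high probability, every sample $\wt\theta_t$ gives the value of every arm $x$ to within $\kappa\|x\|_{V_t^{-1}}$. So TS cannot do badly if some arm is both nearly optimal and well estimated. The best such arm is measured by the \emph{penalized gap}
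\begin{equation}\label{eq:g}
g_t=\min_{x\in\X}\big\{\Delta(x)+\kappa\|x\|_{V_t^{-1}}\big\},
\end{equation}
and the regret of step $t$ is at most $g_t+\kappa w_t$.

If the sample is optimistic, the arm played has gap at most $\kappa w_t$. This arm competes in the minimum \eqref{eq:g}, so $g_t\le2\kappa w_t$. Now $g_t$ was fixed before the draw. Thus, with probability $p$, step $t$ multiplies $\det V_t$ by at least $1+(g_t/2\kappa)^2$. As $\log\det V_{T+1}\le L$, the sum $\sum_tg_t^2$ can only be of order $\kappa^2L/p$.

\section{Formal Proof}\label{sec:proof}

\begin{theorem}\label{thm:main}
Let Asm.~\ref{asm:arms}--\ref{asm:noise} hold and let $\D$ be admissible. For all $T\ge1$, $\lambda\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the regret of TS satisfies
\begin{equation}\label{eq:new}
R(T)\le\kappa\sqrt{2TL}+\frac{2\kappa}{\sqrt p}\sqrt{2T\Big(L+\frac1\lambda\log\frac2\delta\Big)},
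\end{equation}
and consequently
\begin{equation}\label{eq:al}
R(T)\le\Big(\beta_T(\delta')+\gamma_T(\delta')\big(1+\tfrac4p\big)\Big)\sqrt{2Td\log\Big(1+\frac T\lambda\Big)}
+\frac{4\gamma_T(\delta')}{p}\sqrt{\frac{8T}{\lambda}\log\frac4\delta}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:al} is Theorem~1 of \citet{al}. For the proof, let $\F_t$ be generated by the prior information and by $(\eta_s,x_s,r_{s+1})_{s<t}$. Then $V_t$ is $\F_t$-measurable and $\eta_t$ is independent of $\F_t$. Define the concentration event and the optimism events
\begin{align*}
E&=\big\{\|\wh\theta_t-\theta^\star\|_{V_t}\le\beta_t(\delta')\text{ and }\|\eta_t\|\le\rho(\delta')\text{ for all }t\le T\big\},\\
O_t&=\big\{x^{\star\top}V_t^{-1/2}\eta_t\ge\|x^\star\|_{V_t^{-1}}\big\}.
\end{align*}
A union bound gives $\Prob(E)\ge1-2T\delta'=1-\delta/2$. Anti-concentration in the direction of $V_t^{-1/2}x^\star$ gives $\Prob(O_t\mid\F_t)\ge p$. (If $x^\star=0$, then $O_t$ always holds.)

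\medskip\noindent\textbf{Step 1 (Regret and penalized gap).}
Let $g_t$ be given by \eqref{eq:g}. This step involves no probability.

\begin{lemma}\label{lem:gap}
On $E$, for all $t\le T$,
\[
\Delta(x_t)\le\kappa w_t+g_t
\qquad\text{and}\qquad
g_t\I_{O_t}\le2\kappa w_t .
\]
\end{lemma}

\begin{proof}
On $E$ we have $\|\wt\theta_t-\theta^\star\|_{V_t}\le\beta_t(\delta')(1+\|\eta_t\|)\le\kappa$, so $|x^\top(\wt\theta_t-\theta^\star)|\le\kappa\|x\|_{V_t^{-1}}$ for all $x$ by Cauchy--Schwarz. By the choice of $x_t$, every arm $x$ then satisfies $x_t^\top\theta^\star+\kappa w_t\ge x_t^\top\wt\theta_t\ge x^\top\wt\theta_t$. Hence
\begin{equation}\label{eq:chain}
\Delta(x_t)-\kappa w_t\;\le\;x^{\star\top}\theta^\star-x^\top\wt\theta_t\;\le\;\Delta(x)+\kappa\|x\|_{V_t^{-1}} .
\end{equation}
Minimizing over $x$ proves the first claim. If $O_t$ also holds, then
\[
x^{\star\top}\wt\theta_t\ge x^{\star\top}\wh\theta_t+\beta_t(\delta')\|x^\star\|_{V_t^{-1}}\ge x^{\star\top}\theta^\star ,
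\]
so the left inequality in \eqref{eq:chain} at $x=x^\star$ gives $\Delta(x_t)\le\kappa w_t$. Taking $x=x_t$ in \eqref{eq:g} now gives $g_t\le2\kappa w_t$.
\end{proof}

\noindent\textbf{Step 2 (A product with mean at most one).}
Let $z_t=\lambda(g_t/2\kappa)^2$. It is a continuous function of $V_t$, hence $\F_t$-measurable. Taking $x=x^\star$ in \eqref{eq:g} shows that $0\le g_t\le\kappa/\sqrt\lambda$, so $z_t\in[0,1]$ always. This step does not involve the event $E$.

\begin{lemma}\label{lem:product}
The random variable $\displaystyle M=\prod_{t=1}^T\frac{e^{pz_t/2}}{1+z_t\I_{O_t}}$ satisfies $\E[M]\le1$.
\end{lemma}

\begin{proof}
By \eqref{eq:elem},
\[
\E\Big[\frac1{1+z_t\I_{O_t}}\,\Big|\,\F_t\Big]\le1-\frac{z_t}2\,\Prob(O_t\mid\F_t)\le e^{-pz_t/2}.
\]
So the $t$-th factor of $M$, which is $\F_{t+1}$-measurable, has conditional mean at most one given $\F_t$. The tower rule gives the claim.
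\end{proof}

\noindent\textbf{Step 3 (Final bound).}
By Markov's inequality, $\Prob(M>2/\delta)\le\delta/2$. So with probability at least $1-\delta$, the event $E$ holds and $M\le2/\delta$. In that case $z_t\I_{O_t}\le\lambda w_t^2$ by Lem.~\ref{lem:gap}, and Prop.~\ref{prop:det} gives
\[
\exp\Big(\frac p2\sum_{t=1}^Tz_t\Big)
=M\prod_{t=1}^T(1+z_t\I_{O_t})
\le\frac2\delta\prod_{t=1}^T(1+\lambda w_t^2)
\le\frac2\delta\,e^{\lambda L}.
\]
Taking logarithms,
\begin{equation}\label{eq:squares}
\sum_{t=1}^Tg_t^2\le\frac{8\kappa^2}p\Big(L+\frac1\lambda\log\frac2\delta\Big).
\end{equation}
By Lem.~\ref{lem:gap} and Cauchy--Schwarz, $R(T)\le\kappa\big(T\sum_tw_t^2\big)^{1/2}+\big(T\sum_tg_t^2\big)^{1/2}$. Inserting $\sum_tw_t^2\le2L$ and \eqref{eq:squares} proves \eqref{eq:new}.

It remains to compare the constants with those of \eqref{eq:al}. Anti-concentration gives $\Prob(\|\eta\|\ge1)\ge p>p/2$, which forces $\rho(p/2)\ge1$. Since $\log(c'd)\ge0$ and $p\log(2/p)\le1\le\log(1/\delta')$,
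\[
p\le p\,\rho(p/2)^2=cd\big(p\log(c'd)+p\log(2/p)\big)\le\rho(\delta')^2 .
\]
Thus $\sqrt p\,\beta_T(\delta')\le\gamma_T(\delta')$, and so $2\kappa/\sqrt p\le4\gamma_T(\delta')/p$. Together with $\sqrt{a+b}\le\sqrt a+\sqrt b$, this shows that \eqref{eq:new} implies \eqref{eq:al}.\hfill$\square$

\section{Extensions}

\textbf{Regularized linear optimization.}
Suppose that the observations are unchanged but the objective is $f(x;\theta)=x^\top\theta+h(x)$, for a known continuous $h$ on $\X$. Define $x^\star$, $\Delta$ and $x_t$ through $f$. Since $f(x;\theta)-f(x;\theta')=x^\top(\theta-\theta')$, the proof of Lem.~\ref{lem:gap} holds with $f(x;\theta)$ in place of $x^\top\theta$. Steps 2 and 3 are unchanged, so Thm.~\ref{thm:main} holds as stated.

\medskip\noindent\textbf{Generalized linear bandit.}
Let the mean reward be $\mu(x^\top\theta^\star)$ with $\mu$ increasing and $k_\mu$-Lipschitz, as in \citet{filippi}. The regret is then at most $k_\mu\sum_t\Delta(x_t)$. Section~\ref{sec:proof} uses the rewards only through Prop.~\ref{prop:rls}. Hence, if TS is run with an estimator that satisfies Prop.~\ref{prop:rls} with radius $\beta_t/c_\mu$, and its perturbation is scaled by that radius, both bounds hold after multiplication by $k_\mu/c_\mu$.

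\medskip\noindent\textbf{Other extensions.}
Lemma~\ref{lem:gap} concerns one step at a time. The arm set may therefore vary with $t$, provided that it is $\F_t$-measurable and that $x^\star$, $\Delta$ and $g_t$ refer to the current set.

For $0<\lambda<1$, the only change is in Prop.~\ref{prop:det}, where $1+\lambda w_t^2\le1+w_t^2$ replaces Bernoulli's inequality. This gives \eqref{eq:new} with $L/\lambda$ in place of $L$.

Finally, $\Delta(x_t)^2\le2\kappa^2w_t^2+2g_t^2$ on $E$, so on the event of Step 3
\[
\sum_{t=1}^T\Delta(x_t)^2\le Q:=\frac{20\kappa^2}p\Big(L+\frac1\lambda\log\frac2\delta\Big).
\]
In particular, if every suboptimal arm has gap at least $\Delta_{\min}>0$, then $R(T)\le Q/\Delta_{\min}$ with probability at least $1-\delta$.

\section{Discussion}

The proof is short because concentration and optimism are handled separately. Centering \eqref{eq:g} at $\theta^\star$ makes $g_t$ predictable and bounded on every sample path. The concentration event therefore never appears inside a conditional probability. This is why the loss from $p$ to $p/2$ and the condition $T\ge1/(2p)$ in the proof of \citet{al} do not arise. The argument does not remove the factor $\sqrt d$ that separates TS from optimistic algorithms; see \citet{hb2} on that question.

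\medskip\noindent\textbf{About the dependence on $p$.}
The exponent of $p$ in \eqref{eq:new} cannot be improved. Take $d=\lambda=S=\theta^\star=1$ and $R=0$, so that $\beta_t=1$. Let $p\le1/8$, $T\ge1/p$ and $\X=\{0,\varepsilon\}$ with $\varepsilon=(4pT)^{-1/2}$. Let $\eta$ be uniform on $[1,2]$ with probability $p$, and uniform on $[-2,-1]$ otherwise. This distribution is admissible with $c=4$ and $c'=e$.

Suppose that arm $\varepsilon$ has been pulled at most $4pT$ times before step $t$. Then $V_t\le2$ and $\wh\theta_t=1-1/V_t\le1/2$. A negative $\eta_t$ then gives $\wt\theta_t\le1/2-1/\sqrt2<0$, and TS plays $0$. By Markov's inequality, with probability at least $3/4$ at most $4pT$ of the draws are positive. On that event, by induction on $t$, arm $\varepsilon$ is played only on positive draws, hence at most $4pT\le T/2$ times. Therefore $R(T)\ge\varepsilon T/2=\frac14\sqrt{T/p}$, which matches \eqref{eq:new} up to factors logarithmic in $T/\delta$.

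\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Least-squares concentration (proof of Proposition~\ref{prop:rls})}\label{app:rls}

This is the mixture argument of \citet{aps}, at a fixed time. Let $Z=\sum_{s<t}\xi_{s+1}x_s$. Since $\wh\theta_t-\theta^\star=V_t^{-1}(Z-\lambda\theta^\star)$,
\[
\|\wh\theta_t-\theta^\star\|_{V_t}\le\|Z\|_{V_t^{-1}}+\sqrt\lambda\,S .
\]
If $R=0$, then $Z=0$ almost surely and we are done. Otherwise, Asm.~\ref{asm:noise} and the tower rule give, for every $v\in\R^d$,
\[
\E\exp\Big(\frac{v^\top Z}R-\frac12\sum_{s<t}(v^\top x_s)^2\Big)\le1 .
\]
Integrating over $v\sim\mathcal N(0,\lambda^{-1}I)$ and completing the square yields
\[
\E\Big[\Big(\frac{\lambda^d}{\det V_t}\Big)^{1/2}\exp\Big(\frac{\|Z\|_{V_t^{-1}}^2}{2R^2}\Big)\Big]\le1 .
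\]
Since $\det V_t\le(\lambda+t)^d$, Markov's inequality shows that $\|Z\|_{V_t^{-1}}^2\le2R^2\log\big((1+t/\lambda)^{d/2}/\alpha\big)$ with probability at least $1-\alpha$.\hfill$\square$

\end{document}
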